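\documentclass[aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dG}{\partial_G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Macroscopic chaos from slow adaptation in Gaussian rank-one recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rank-one recurrent networks with firing-rate-driven adaptation display irregular population oscillations and irregular Up--Down switching. Both have been attributed to finite-size noise from strong random connectivity. We prove that, for sufficiently slow adaptation, the same model with Gaussian loadings has deterministic solutions of both kinds at infinite size and without random connectivity. For every structured coupling $\lambda>1$, an interval of adaptation strengths adjoining the Hopf boundary supports macroscopic chaos: the numbers of small oscillations between successive large ones can be chosen freely below a fixed bound. For $\lambda$ close to $1$, we find an explicit narrow window in which successive Up and Down states can be short or long in any prescribed order. These behaviors continue for all time. They also occur, with high probability, in large finite networks with very weak random connectivity, where they give a positive lower bound on topological entropy that is independent of network size. The mechanism is a memory held in the differences between the adaptation currents of different neurons. We do not prove that the chaotic solutions are attracting.
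\end{abstract}

\maketitle

\section{Introduction}

Cortical population rhythms are rarely periodic. Oscillatory episodes vary in length, and Up and Down states can last for highly irregular times~\cite{Jercog}. Models usually explain this variability by noise. Random rate networks generate their own noise through chaos~\cite{SCS}, but the fluctuations of different neurons are nearly independent and cancel in population averages. Whether a minimal rate network can remain irregular in its order parameters, however many neurons it has, is a separate question.

Low-rank networks are a natural setting for this question. A single Gaussian rank-one structure gives static coherent states~\cite{MO}. Richer collective dynamics have been obtained by raising the rank and mixing several populations~\cite{Beiran}, or by using strong structure to amplify a chaotic random bulk~\cite{LS}. Adaptation gives that bulk a preferred frequency~\cite{MGS}. Zheng, Miller, and Fiete~\cite{ZMF} recently combined rank-one structure, a random bulk, and firing-rate-driven adaptation. They found irregular oscillations within one well and irregular switching between two wells, and explained both by a forcing of order $N^{-1/2}$ from the bulk. With a weak bulk they report a direct transition from a fixed point to a limit cycle. With no bulk their reduced model is planar and cannot be chaotic. Collective chaos has been found numerically in firing-rate equations for adapting spiking neurons~\cite{Ferrara,Pietras}. We know of no earlier proof of macroscopic chaos in a Gaussian rank-one network with adaptation.

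Here we show that the model of Ref.~\cite{ZMF} has chaotic population dynamics that need neither the bulk nor finite size. Because adaptation follows the firing rate, neurons with different loadings keep different nonlinear records of the same population signal. These records decide whether the population, on reaching the edge of a well, falls out or turns back. Near the Hopf boundary, the direction in which an oscillation writes to this memory is also the direction from which the memory is read. The resulting feedback coefficient is a squared norm, and its fixed sign yields chaos for every coupling $\lambda>1$ once adaptation is slow enough. For $\lambda$ near $1$ the return map can be computed across both wells, which yields irregular switching. Throughout, chaos means symbolic dynamics with positive topological entropy. We make no claim about typical initial conditions.

The proofs use canards, solutions that follow an unstable branch of the fast dynamics. The geometry of folded nodes is due to Beno\^it, Szmolyan, and Wechselberger~\cite{Benoit,SW,Wechselberger}, and counting small oscillations with a first integral follows Krupa, Popovi\'c, and Kopell~\cite{KPK}. Chaos near singular Hopf bifurcations has been studied numerically~\cite{Guckenheimer,GM}, and canard horseshoes have been established for the forced van der Pol equation~\cite{Haiduc}. Our nested-interval construction is of the kind used in Refs.~\cite{Levinson,KY}. The new ingredients are the sign identity, the explicit return map, and estimates that hold for a continuum of slow variables and uniformly in network size. We prove the canard estimates that we need.

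\section{Model}

We study the network of Ref.~\cite{ZMF}, with unit membrane time constant and $\phi=\tanh$:
\begin{equation}
\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)-a_i,\qquad
\tau_a\dot a_i=-a_i+\beta\phi(x_i),\qquad
J_{ij}=\frac{gW_{ij}}{\sqrt N}+\frac{m_in_j}{N}.
\label{eq:net}
\end{equation}
The $W_{ij}$ are independent standard normal variables. The pairs $(m_i,n_i)$ are independent copies of a centered Gaussian vector, independent of $W$. Rescaling $m$ and $n$ inversely, we take $m_i=u_i$ to be standard normal. The structured coupling is $\lambda=\E[mn]>1$. The population signal $y$ is the overlap filtered by the membrane:
\begin{equation}
\kappa=\frac1N\sum_jn_j\phi(x_j),\qquad \dot y=-y+\kappa .
\end{equation}
At $g=0$ and $N=\infty$ there is one neuron for each $u\in\mathbb R$, and
\begin{equation}
\dot x_u=-x_u-a_u+u\kappa,\qquad
\tau_a\dot a_u=-a_u+\beta\phi(x_u),\qquad
\kappa=\lambda\E[u\phi(x_u)].
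\label{eq:mf}
\end{equation}

Fixed points satisfy $x^*+\beta\phi(x^*)=uy^*$ and $y^*=\lambda\E[u\phi(x^*)]$. The steady rate is an odd bounded function of the input. It is strictly concave for positive input and has slope $1/(1+\beta)$ at zero. Hence for $0\le\beta<\lambda-1$ there is a unique positive root $y^*$, and it is simple. Define
\begin{equation}
\mu(\beta)=\lambda\E[u^2\phi'(x^*)]-1,\qquad
\beta_H=\inf\{\beta:\mu(\beta)>0\}.
\end{equation}
Concavity gives $\mu(0)<0$, and $\mu\to\lambda-1$ as $\beta\uparrow\lambda-1$. Thus $0<\beta_H<\lambda-1$ and $\mu(\beta_H)=0$. Using $x^*$ as the integration variable shows that $y^*$ and $\mu$ are analytic in $\beta$. Therefore $\mu>0$ on an interval immediately above $\beta_H$. The equation $\mu=0$ is the limit as $\tau_a\to\infty$ of the Hopf condition of Ref.~\cite{ZMF} at $g=0$.

\section{Chaotic regimes}

We first fix a vocabulary for the population signal. We say that $y$ \emph{follows a sequence of events} if, after an initial transient, $|y|$ decreases strictly outside a sequence of disjoint intervals of length at most $C\tau_a^{2/3}$. Each interval is an event of one of three kinds:
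\begin{itemize}
\item a \emph{ripple}, in which $y$ keeps its sign and $|y|$ gains between $c\tau_a^{-1/2}$ and $C\tau_a^{-1/2}$;
\item a \emph{wave}, in which $y$ keeps its sign and $|y|$ gains at least $c$;
\item a \emph{switch}, in which $y$ changes sign once, with $|y|\ge c$ at both ends.
\end{itemize}
Successive events are required to be at most $C\tau_a$ apart.

Fix $\beta$ and the law of the loadings. A collection of behaviors is \emph{realized under slow adaptation} if there are constants $c,C,\tau_0>0$ such that both of the following hold for every $\tau_a\ge\tau_0$.
\begin{enumerate}
\item Each behavior is displayed by some solution of the mean-field system~\eqref{eq:mf}.
\item For every $N$ and every $0\le g\le\tau_a^{-2}$, with probability at least $1-C\tau_a^2N^{-1/2}$ over the connectivity, each behavior is displayed by some solution of the network~\eqref{eq:net}.
\end{enumerate}
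In the second statement, one connectivity matrix supports the whole collection for all time. The constants do not depend on $N$, so even the ripples are macroscopic.

\begin{theorem}[Irregular oscillation at every coupling]\label{thm:local}
For every $\lambda>1$ and every integer $M\ge1$ there is $\beta_1>\beta_H$ with the following property. For each $\beta\in(\beta_H,\beta_1)$, all the sequences
\begin{equation}
n_1\text{ ripples, a wave, }n_2\text{ ripples, a wave, }\ldots,\qquad n_j\in\{0,\ldots,M\},
\label{eq:pattern}
\end{equation}
are realized under slow adaptation.
\end{theorem}

\begin{theorem}[Irregular switching near unit coupling]\label{thm:switch}
Put $\nu_0=\frac12\ln3-\frac13\approx0.216$. Fix $M\ge1$ and $\nu\in(0,0.298]\setminus\{\nu_0\}$. For all $\lambda>1$ sufficiently close to $1$, and for $\beta=\beta_H+\nu\beta_H^3$, the following are realized under slow adaptation.
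\begin{enumerate}
\item[(a)] If $\nu<\nu_0$: all the sequences~\eqref{eq:pattern}.
\item[(b)] If $\nu>\nu_0$: all the sequences~\eqref{eq:pattern} with every wave replaced by a switch.
\item[(c)] If $\nu\ge0.295$: all sequences of short and long dwell times. That is, for any assignment of the labels short and long to $j=1,2,\ldots$, there is a solution whose signal $y$ vanishes exactly at times $T_1<T_2<\cdots$ and changes sign at each. With $T_0=0$,
\[
\frac{T_j-T_{j-1}}{\tau_a}\in
\begin{cases}(3,6)&\text{if $j$ is short},\\ (7,13)&\text{if $j$ is long},\end{cases}
\]
and $|y|$ exceeds $\sqrt\beta$ during every dwell.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In each case of Theorems~\ref{thm:local} and~\ref{thm:switch}, for the same $\tau_a$ and $g$ and with the same probability, the network has topological entropy at least $c/\tau_a$. Here $c>0$ is independent of $N$ and $\tau_a$.
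\end{corollary}

The proofs proceed as follows. Section~\ref{sec:mf} writes the finite network as a mean-field system with a uniformly small error. Section~\ref{sec:fold} shows how to prescribe the number of ripples and the length of a canard at one passage through a fold. Sections~\ref{sec:local} and~\ref{sec:switch} show that this choice can be repeated indefinitely. Section~\ref{sec:entropy} proves the corollary and identifies the ingredients that are needed.

\section{Mean-field reduction and finite-size error}\label{sec:mf}

This section puts the finite and infinite networks in a common form. From now on, time is measured in units of $\tau_a$, a prime on a time-dependent quantity is its time derivative, and $\eps=1/\tau_a$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Gaussian $L^2$ product and norm in $u$.

Set $x_u=uy-\alpha(u)$, so that $\eps\alpha'=a-\alpha$. Then Eq.~\eqref{eq:mf} is the case $e=0$ of
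\begin{equation}
\eps y'=F(y,\alpha)+e(t),\qquad
\eps\alpha''+(1+\eps)\alpha'=G(y,\alpha),\qquad |e(t)|\le C\eps^2,
\label{eq:sf}
\end{equation}
where
\begin{equation}
F=-y+\lambda\E[u\phi(uy-\alpha)],\qquad G=-\alpha+\beta\phi(uy-\alpha).
\end{equation}
We use initial data $y(0)=y_0$ and $a(0)=\alpha(0)=\alpha_0$, with $|\alpha_0|\le2\beta$ and $|y_0|+\mathrm{Lip}(\alpha_0)\le C$.

\begin{lemma}\label{lem:finite}
Let $\eps$ be small and $g\le\eps^2$. With probability at least $1-C\eps^{-2}N^{-1/2}$, the following holds for all such initial data. Start the network at $x_i=u_iy_0-\alpha_0(u_i)$, $a_i=\alpha_0(u_i)$, and drive the continuum of neurons in Eq.~\eqref{eq:mf} with the network's overlap. Then $(y,\alpha)$ satisfies Eq.~\eqref{eq:sf} for all $t\ge0$.
\end{lemma}

\begin{proof}
Consider two neurons whose inputs differ by $\delta I$, and put $v=\delta x+\delta a$. Since $0\le\phi'\le1$,
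\[
|\delta a|'\le-|\delta a|+\beta|v|,\qquad
\eps|v|'\le-(1-\eps\beta)|v|+\eps(1+\beta)|\delta a|+|\delta I|.
\]
For small $\eps$, the quantity $U=|\delta a|+2\beta\eps|v|$ therefore obeys
\begin{equation}
U'\le-U/2+2\beta|\delta I|.
\label{eq:contract}
\end{equation}
It follows that $|\delta x|+|\delta a|$ is bounded for all time by $C$ times the sum of its initial value and $\sup|\delta I|$. The same argument applies to $N$ pairs in the root-mean-square norm.

Outside an event of probability $O(1/N)$, we have $N^{-1}\sum n_i^2\le C$ and $\|W\|_{\rm op}\le3\sqrt N$; the second bound fails with probability at most $e^{-N/2}$~\cite{DS}. Then $|\kappa|\le C$, so $u\mapsto\phi(x_u(t))$ has a Lipschitz constant bounded uniformly in time. Also, $x_i-x_{u_i}$ has root-mean-square size $O(g)$. Consequently
\[
e=\Delta_N\big(\phi(x_\cdot)\big)+O(g),\qquad
\Delta_N(f):=\frac1N\sum_in_if(u_i)-\lambda\E[uf].
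\]
Write $f(u)=f(0)+\int f_u(v)\mathbf 1_v(u)\,dv$, where $\mathbf 1_v(u)=\mathrm{sgn}(u)$ if $v$ lies between $0$ and $u$, and is zero otherwise. Every $f$ with $|f|\le1$ and $\mathrm{Lip}(f)\le C$ then satisfies
\[
|\Delta_N(f)|\le C\Omega_N,\qquad
\Omega_N=|\Delta_N(1)|+\int|\Delta_N(\mathbf 1_v)|\,dv.
\]
Since $\E|\Delta_N(\mathbf 1_v)|\le N^{-1/2}\E[n^2;|u|>|v|]^{1/2}$, we have $\E\Omega_N\le CN^{-1/2}$. Markov's inequality completes the proof.
\end{proof}

It now suffices to study Eq.~\eqref{eq:sf}, with estimates uniform in $e$. The bound $|\alpha|\le2\beta$ is preserved. Moreover, $\alpha'$ is $G$ passed through an exponential filter of width $O(\eps)$. Thus $|\alpha'|\le3\beta$, and over bounded times the increment of $\alpha$ is $\int G\,dt+O(\eps)$. If $y'$ has been bounded during the preceding time $\sqrt\eps$, then
\begin{equation}
\|\alpha'-G\|=O(\eps).
\label{eq:filter}
\end{equation}

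\section{Passage through the fold}\label{sec:fold}

We now analyze the place where the attracting and repelling branches of $F=0$ meet. In this section $\lambda$ and $\beta$ are fixed and $\eps\to0$. We take $y>0$; the other well follows from the symmetry $(y,\alpha)\mapsto(-y,-\alpha)$.

\subsection{Coordinates}

Let $\dG$ denote the derivative with respect to $\alpha$ in the direction $G$. Put $p=F_y$ and $q=F+\dG F$. Given a smooth positive function $k(y)$, define
\begin{equation}
\begin{gathered}
Y=-\frac pk,\qquad s=1+\frac{Y_yF}{\eps}+\dG Y,\qquad
\zeta=Y(1+\dG Y)+\frac{Y_yq}{k},\\
\rho_1=\frac{\zeta_y}{Y_y},\qquad \rho=\rho_1\dG Y-\dG\zeta,\qquad h=\sqrt{\eps/k}.
\end{gathered}
\label{eq:coords}
\end{equation}
A \emph{chart} is a set of states, with $y$ in a compact interval of $(0,\infty)$, on which $Y_y\ge c$ and $|\rho|,|\rho_1|,|\dG Y|\le1/100$. For such $y$, every power of $u$ times a derivative of $\phi$ at $uy-\alpha$ is bounded. Hence $F$, $Y$, $q$, $\zeta$, $\rho$, and $\rho_1$ have bounded Lipschitz gradients in $\mathbb R\times L^2$.

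Suppose that $s$ has been bounded during the preceding time $\sqrt\eps$. Then $F=O(\eps)$, and Eq.~\eqref{eq:filter} gives $F'=pF/\eps+q+O(\eps)$. Differentiating Eq.~\eqref{eq:coords} yields
\begin{equation}
Y'=s-1+O(\eps),\qquad
\eps s'=k(\zeta-Ys)+O(\eps),\qquad
\zeta'=-\rho+\rho_1(s-1)+O(\eps).
\label{eq:normal}
\end{equation}
We call $|s|\le1/2$ the \emph{strip}. In the strip, $y'<0$, $Y'\le-0.49$, and $|\zeta'|\le0.03$. The attracting branch has $Y>0$ and the repelling branch has $Y<0$.

In the rest of this section we assume that solutions can leave the chart only through the ends of its $y$-interval. We check this in each application.

\subsection{Selection of ripples and canard length}

A \emph{family} is a set of solutions depending continuously on a parameter in a compact interval. A subfamily is its restriction to a subinterval. We repeatedly use the following fact: if the range of a continuous real function on an interval contains $[A,B]$, then some subinterval is mapped onto $[A,B]$, with endpoints going to endpoints.

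An \emph{entry} is a time $t_0$, continuous along the family, at which $Y\ge c$ and $|\zeta|\le Y/8$, with $|s|\le1/4$ during the preceding time $\sqrt\eps$. The \emph{arrival} is the first later time $t_1$ at which $Y=\max(4|\zeta|,h)$. It is \emph{central} if $Y(t_1)=h$.

Before arrival, Eq.~\eqref{eq:normal} points strictly inward at $s=\pm1/2$, so the solution stays in the strip. There $Y-\max(4|\zeta|,h)$ decreases strictly. Hence $t_1$ is finite and continuous along the family.

\begin{lemma}[Selection]\label{lem:select}
For each integer $n\ge0$ and each $K>0$ there is $\delta>0$ with the following property. Fix $0<\rho_*\le\delta$. Consider a family with an entry, on which $\zeta(t_1)$ takes a value below $-c$ and a value above $c$. Suppose that at every central arrival
\begin{equation}
|\rho-\rho_*|\le\delta\rho_*,\qquad |\rho_1|\le K\rho_*.
\label{eq:H}
\end{equation}
Fix $\sigma=\pm1$ and $0<D_1<D_2<D_3$, with $Y<-D_3$ at the lower end of the chart.

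For small $\eps$ there is a subfamily whose arrivals are central and whose members make exactly $n$ ripples, within time $O(\sqrt\eps)$ of arrival. They then remain in the strip until a continuous time $t_2$, at which $s=\sigma/2$. On this subfamily the range of $D=-Y(t_2)$ is $[D_1,D_2]$.
\end{lemma}

\begin{proof}
Put $R=\sqrt{2\ln(1/\rho_*)}$, $\omega=\rho_*R$, and $\theta=\zeta(t_1)/(h\omega)$. The range of $\theta$ contains any given bounded interval when $\eps$ is small. Choose a subfamily on which $\theta$ runs over $[n-\frac13,n+\frac13]$. For small $\delta$ we have $4|\zeta(t_1)|<h$ there, so the arrivals are central.

Measure $t-t_1$, $Y$, and $\zeta$ in units of $h(t_1)$. Over bounded rescaled times with bounded $s$, the state changes by $O(\sqrt\eps)$. By Eq.~\eqref{eq:normal}, any sequence of these solutions with $\eps\to0$ has a subsequence converging locally in $C^1$ to a solution of
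\begin{equation}
\dot Y=s-1,\qquad \dot s=\zeta-Ys,\qquad
\zeta=\theta\omega-\rho t+\rho_1(Y-1),
\label{eq:inner}
\end{equation}
with constant $\rho,\rho_1$ satisfying Eq.~\eqref{eq:H}. The limit has $Y(0)=1$ and $|s|\le1/2$ for all $t\le0$.

Lemma~\ref{lem:inner} in Appendix~\ref{app:inner} describes every such limit on a bounded time interval, in terms of transversal crossings. Its conclusions therefore persist for small $\eps$, uniformly on the subfamily. Each solution makes $n$ excursions above the strip. These are ripples, because $Y_yy'=Y'-\dG Y+O(\eps)$. The solution then crosses $Y=-h$ downward for the $(n+1)$th time, with $|s|<1/4$ and $|\zeta|<h/8$. This crossing time is continuous. The two end members subsequently leave the strip on opposite sides, at $|Y|=O(\sqrt\eps)$.

After this crossing, $|\zeta|\le|Y|/8$ for as long as the solution stays in the strip. So Eq.~\eqref{eq:normal} now points strictly outward at $s=\pm1/2$. The first exit from $\{|s|<1/2,\ Y>-D_3\}$ is therefore continuous along the subfamily. The exit point lies on the arc formed by the bottom side, the far end, and the top side of this region. It moves from near one end of the arc to near the other. A further subfamily covers exactly the segment $s=\sigma/2$, $D_1\le-Y\le D_2$.
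\end{proof}

\subsection{Jumps and travel times}

Two estimates carry a solution from one passage to the next.

\begin{lemma}[Jump]\label{lem:jump}
Let a family leave the strip as in Lemma~\ref{lem:select}. Suppose that, beyond the repelling zero, $F(\cdot,\alpha(t_2))$ has a next zero in direction $\sigma$ that is simple, uniformly over the family. At time $t_2+\eps^{1/3}$, the variable $\alpha$ has changed by $o(1)$ and $y$ is within $o(1)$ of that zero. If this state lies in a chart or its mirror image and has $|\zeta|\le Y/9$, then $t_2+\eps^{1/3}$ is an entry. The same holds at time $\eps^{1/3}$ for solutions started at such a zero.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:normal}, $\sigma s$ exceeds any fixed constant within time $O(\eps)$. Then $\sigma F/\eps$ is large. The relation $\eps F'=pF+O(\eps)$ holds without any bound on $s$, and $p\ge c$ near the repelling zero. So $\sigma F$ grows to a fixed size within time $O(\eps\ln(1/\eps))$. The signal then reaches a neighborhood of the next zero in time $O(\eps)$. There $p\le-c$, and the same relation restores $F=O(\eps)$ within time $O(\eps\ln(1/\eps))$. After a further time $\sqrt\eps$, Eq.~\eqref{eq:normal} applies again and drives $s-\zeta/Y$ to $o(1)$. Throughout, $|\alpha'|\le3\beta$.
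\end{proof}

\begin{lemma}[Speed]\label{lem:speed}
Suppose that $|\zeta|\le\bar\zeta<1/2$ along a stretch of solution in the strip, where $\bar\zeta>0$ is fixed. For small $\eps$, the quantity $Y+t$ varies by $O(\bar\zeta\ln(1/\bar\zeta))$ along the stretch. The implied constant depends only on a bound for $|Y|$.
\end{lemma}

\begin{proof}
Where $|Y|$ exceeds a fixed positive number, $\eps(s-\zeta/Y)'=-kY(s-\zeta/Y)+O(\eps)$. Integrate forward in time for $Y>0$ and backward for $Y<0$. This gives $s=\zeta/Y+o(1)$ outside a set of times of measure $o(1)$. Since $|Y'|\ge0.49$,
\[
\int|s|\,dt\le3\int\min\big(\tfrac12,\bar\zeta/|Y|\big)\,dY+o(1).
\]
The first equation of~\eqref{eq:normal} now gives the claim.
\end{proof}

\section{Chaos at the Hopf boundary}\label{sec:local}

This section proves Theorem~\ref{thm:local}. We fix $\lambda$ and let $\beta\downarrow\beta_H$, so that $\mu\downarrow0$. Implied constants are uniform in $\beta$. We choose $\eps$ last and absorb the errors that vanish with it.

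\subsection{Expansion at the fixed point}

Write $\hat y=y-y^*$ and $z=\alpha-\beta\phi(x^*)$. Define
\begin{equation}
\psi=u\phi'(x^*),\quad f=u^2\phi''(x^*),\quad L=1+\beta\phi'(x^*),\quad
b=-\E[uf]>0,\quad V=\frac{\beta\|\psi\|^2}{b},
\end{equation}
and take $k=\lambda bV$. Let $\Pi$ be the orthogonal projection onto $\psi^\perp$. On this subspace, $\Lambda=\Pi L\Pi$ is self-adjoint and $1\le\Lambda\le1+\beta$. The memory direction is
\begin{equation}
\chi=\Pi(f+L\psi/V).
\end{equation}
It is nonzero, including at $\beta_H$. Otherwise $f/\psi+L/V$ would be constant, whereas $L$ is bounded and $f/\psi=-2u\tanh x^*$ is unbounded.

Define $d>0$, $z^*$, and $w$ by
\begin{equation}
z^*=\frac{\beta V^2d^2}{6}\Lambda^{-1}\chi,\qquad
\mu=\lambda\ip{\chi}{z^*},\qquad w=\Pi z-z^*.
\end{equation}
Then $d$ is of order $\sqrt\mu$. The function $\Lambda^{-1}\chi$ has the form $(\chi+\mathrm{const}\cdot\psi)/L$, so it is bounded and Lipschitz in $u$.

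We work in the region
\begin{equation}
|\hat y|\le5Vd,\qquad \|z\|\le Cd^2,\qquad \|z\|_\infty\le Cd.
\label{eq:chartA}
\end{equation}
With $r=|\hat y|+d^2$, Taylor expansion gives
\begin{align}
F&=-\lambda\ip{\psi}{z}-\tfrac12\lambda b\hat y^2+O(d^3),\label{eq:F}\\
G&=-Lz+\beta\psi\hat y+\tfrac12\beta f\hat y^2+O(d^3),\label{eq:G}\\
kY&=-\mu+\lambda b\hat y+\lambda\ip{f}{z}+O(r^2),\\
q&=-k\hat y+\lambda\ip{(L-1)\psi}{z}+O(r^2),\\
k\zeta&=-\mu+\lambda\ip{f+(L-1)\psi/V}{z}+O(r^2).\label{eq:zeta}
\end{align}
The error in Eq.~\eqref{eq:G} is in $L^2$ and uses $\|z^2\|\le\|z\|_\infty\|z\|$. Equation~\eqref{eq:zeta} follows from $k\zeta=kY+q/V+O(r^2)$. The last three remainders have gradients $O(r)$. In particular,
\[
\hat y=VY+O(d^2),\qquad \zeta=O(d^2),\qquad \rho,\ \rho_1,\ \dG Y=O(d).
\]
So the region~\eqref{eq:chartA} is a chart for small $d$.

At any arrival, $Y=O(d^2)$ and hence $r=O(d^2)$. Since $F=O(\eps)$ there, first-order expansion of $F$ gives $\ip{\psi}{z}=O(d^4)$. Equation~\eqref{eq:zeta} becomes
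\begin{equation}
k\zeta(t_1)=\lambda\ip{\chi}{w}+O(d^4).
\label{eq:read}
\end{equation}
Call an arrival \emph{good} if it is central and $\|w\|\le d^{5/2}$.

At a good arrival, $\dG F=q-F=O(\sqrt\eps)$ and $\|G\|=O(d^2)$, so $\ip{\psi}{G}=O(d^4)$. Differentiating Eq.~\eqref{eq:zeta} gives $\rho_1=O(d^2)$ and
\[
k\rho=-\lambda\ip{\chi}{G}+O(d^4)=\lambda\ip{\chi}{\Lambda z^*}+O(d^{5/2}).
\]
Thus Eq.~\eqref{eq:H} holds at good arrivals for all $n\le M$ when $d$ is small, with $\rho_*=\lambda\beta V^2\|\chi\|^2d^2/(6k)$ and with $K$ independent of $d$.

We also check that solutions remain in the chart. Suppose that $\|z(0)\|_\infty=O(d^2)$ and that $|\hat y|\le5Vd$ has held since time zero. Pointwise in $u$, the deviation $\delta a=a-\beta\phi(x^*)$ satisfies $|\delta a|'\le-|\delta a|+O(d)$, because $\phi$ is increasing and $a-\alpha=O(\eps)$. Hence $\|z\|_\infty$ and $\|\alpha'\|$ are $O(d)$. For a time $40d$ after the start, or after a good arrival, we then have $\|z\|=O(d^2)$. These bounds do not depend on the constants $C$ in Eq.~\eqref{eq:chartA}, which we now fix. Each step below ends within this time.

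\subsection{Return map}

Outside the jumps, $F=O(\eps)$. Equation~\eqref{eq:F} then gives
\[
z=\Pi z-\frac{\beta\hat y^2}{2V}\psi+O(d^3).
\]
Substitute this into Eq.~\eqref{eq:G} and apply $\Pi$. In integrated form,
\begin{equation}
w'=-\Lambda w+\frac\beta2\Big(\hat y^2-\frac{V^2d^2}{3}\Big)\chi+O(d^3).
\label{eq:write}
\end{equation}
The same vector $\chi$ appears in Eqs.~\eqref{eq:read} and~\eqref{eq:write}. This is the identity that fixes the sign of the feedback.

Consider a solution that has a good arrival and then leaves the strip with $\sigma=+1$ and $D\in[d/2,2d]$. Since $F_{yy}=-\lambda b+O(d)$, it jumps to $Y=D+O(d^2)$. By Lemma~\ref{lem:jump} it has a new entry. By Lemma~\ref{lem:speed}, $Y$ moves at unit speed from $0$ to $-D$, and then from $D$ to the next arrival, with errors $O(d^2\ln(1/d))$. During this cycle $w$ changes by $O(d^3)$. Integrating Eq.~\eqref{eq:write}, its value at the next arrival is
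\begin{equation}
w^+=(1-2D\Lambda)w+\frac{\beta V^2}{3}D(D^2-d^2)\chi+O\big(d^4\ln(1/d)\big).
\label{eq:returnA}
\end{equation}

This formula has two consequences. First, Eq.~\eqref{eq:read} gives
\begin{equation}
k\zeta^+=\frac{\lambda\beta V^2\|\chi\|^2}{3}D(D^2-d^2)+O(d^{7/2}).
\label{eq:sign}
\end{equation}
This is negative at $D=d/2$ and positive at $D=2d$, by amounts independent of $\eps$.

Second, if the next arrival is central, then Eq.~\eqref{eq:read} gives $\ip{\chi}{w^+}=O(d^4)$. Projecting Eq.~\eqref{eq:returnA} onto $\chi^\perp$, we obtain
\begin{equation}
\|w^+\|\le(1-d)d^{5/2}+O\big(d^4\ln(1/d)\big)\le d^{5/2}.
\label{eq:good}
\end{equation}
So that arrival is again good.

\subsection{Construction of the solutions}

Start with the family
\[
z(0)=z^*+\iota d^3\chi-\tfrac12\beta Vd^2\psi,\qquad -1\le\iota\le1,
\]
with $y_0$ the attracting zero of $F$ in the chart. These initial data are admissible in Sec.~\ref{sec:mf}. They have $Y=d+O(d^2)$, and time $\eps^{1/3}$ is an entry. Integrating Eq.~\eqref{eq:write} up to the first arrival gives $w=\iota d^3\chi+O(d^4\ln(1/d))$. Hence $\zeta(t_1)$ takes both signs, and every central arrival is good.

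Apply Lemma~\ref{lem:select} with $n=n_1$, $\sigma=+1$, and $(D_1,D_2,D_3)=(d/2,2d,3d)$. The resulting subfamily makes $n_1$ ripples and one wave. By Eqs.~\eqref{eq:sign} and~\eqref{eq:good}, it satisfies the hypotheses of the lemma again, with the same constants. We may therefore continue with $n_2,n_3,\ldots$ at a fixed $\eps$. The nested compact parameter intervals have a common point, whose solution follows the whole sequence. Together with Lemma~\ref{lem:finite}, this proves Theorem~\ref{thm:local}. \qed

\section{Irregular switching}\label{sec:switch}

This section proves Theorem~\ref{thm:switch}. We fix $\nu$ and let $\lambda\downarrow1$, again choosing $\eps$ last.

\subsection{The memory variable}

Put $\bar y=\sqrt{\beta/2}$ and write
\begin{equation}
y=\bar y\eta,\qquad \alpha=\beta\bar y\,(Au+\beta B),\qquad \ip{u}{B}=0,\qquad Z=-\ip{u^3}{B}.
\label{eq:scale}
\end{equation}
Here $A$ is the adaptation overlap, while $Z$ measures the cubic part of the adaptation profile. Let $\hat F=F/(\beta\bar y)$ and $\hat q=q/(\beta\bar y)$. We consider states with
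\begin{equation}
|\eta|\le3,\qquad |Au+\beta B|\le4|u|,\qquad |B|\le C(|u|+|u|^3),
\label{eq:chartB}
\end{equation}
where $C$ is a large fixed constant. The next lemma is proved in Appendix~\ref{app:weak}.

\begin{lemma}\label{lem:weak}
As $\lambda\downarrow1$, we have $\beta\sim\frac23(\lambda-1)$. The last two bounds in Eq.~\eqref{eq:chartB} persist for as long as the first does. On these states the following hold.
\begin{enumerate}
\item[(i)] $\hat F=\frac12(3\eta-\eta^3)-A+O(\beta)$, $\dG A=\eta-A+O(\beta)$, and $\dG Z=\eta^3-Z+O(\beta)$. These expansions can be differentiated.
\item[(ii)] For a suitable $k$, on any fixed interval $0<\eta_1\le\eta\le3$, we have $Y=3\ln\eta+O(\beta)$ in $C^1$, and $\zeta,\rho,\rho_1,\dG Y=O(\beta)$. These states thus form a chart.
\item[(iii)] There is a number $S_c=1+3\nu+O(\beta)$ with the following property. Let $\eta_f(\alpha)$ be the local maximum point of $\hat F$ near $1$, and let $P(\alpha)$ be the maximum value. If $P=O(\beta^2)$, then $\hat q(\eta_f,\alpha)=\frac13\beta^2(Z-S_c)+O(\beta^3)$.
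\item[(iv)] At every arrival, $\zeta=\beta^2(Z-S_c)+O(\beta^3)$. At every central arrival, $\rho=3\nu\beta^2+O(\beta^3)$ and $\rho_1=O(\beta^2)$.
\end{enumerate}
\end{lemma}

In particular, Eq.~\eqref{eq:H} holds with $\rho_*=3\nu\beta^2$. Call a family \emph{ready} if it has an entry and $\zeta(t_1)$ takes both signs, by amounts independent of $\eps$. Lemma~\ref{lem:select} applies to every ready family.

\subsection{Return map}

In the following description, all errors tend to zero as $\lambda\downarrow1$. By Lemmas~\ref{lem:speed} and~\ref{lem:weak}, a solution in the strip follows
\[
\eta'=-\eta/3,\qquad Z'=\eta^3-Z.
\]
These equations conserve
\begin{equation}
S=Z/\eta^3+3\ln|\eta|.
\end{equation}
This quantity is unchanged by the reflection between the wells. At arrival $|\eta|=1$, so $\zeta/\beta^2$ equals $S-S_c$. Every solution selected by Lemma~\ref{lem:select} therefore has $S=S_c$. Errors do not accumulate from one cycle to the next.

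A jump from $\eta=\xi\in(0,1)$ preserves $A$ and $Z$. It ends at one of the other two roots of the cubic,
\[
\xi_\pm=\tfrac12\big(-\xi\pm\sqrt{12-3\xi^2}\big).
\]
The choice $\sigma=+1$ gives a wave, and $\sigma=-1$ gives a switch. The new value of $S$ is
\begin{equation}
\Phi_\pm(\xi,S)=3\ln|\xi_\pm|+(\xi/\xi_\pm)^3(S-3\ln\xi).
\label{eq:returnB}
\end{equation}
Lemma~\ref{lem:select} lets us choose the sign and any compact range of $\xi=e^{-D/3}$ in $(0,1)$. If $\Phi_\sigma(\xi,S_c)-S_c$ changes sign over that range, the selected subfamily is ready again.

For the initial family take
\[
\alpha_0=\tfrac16\iota\beta\,[\tanh(2\bar yu)-2\tanh(\bar yu)],\qquad 0\le\iota\le2,
\]
with $y_0$ on the positive attracting branch. These data satisfy Eq.~\eqref{eq:chartB} and the conditions of Sec.~\ref{sec:mf}. To leading order, $A=0$, $Z=\iota$, and $\eta=\sqrt3$. So $S=\frac32\ln3+3^{-3/2}\iota$ runs from below $1.65$ to above $2$. This family is ready if $\nu>\nu_0$. If $\nu<\nu_0$, we use $-4\le\iota\le2$ instead, which is also admissible and takes $S$ below $1$.

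Both functions $\Phi_\pm$ tend to $\frac32\ln3=1+3\nu_0$ as $\xi\downarrow0$.

For part (a), we have $1<S_c<\frac32\ln3$. Thus $\Phi_+>S_c$ for small $\xi$. On the other hand, $\Phi_+(1,S)=S$ and $\partial_\xi\Phi_+(1,S)=6(S-1)$, so $\Phi_+<S_c$ for $\xi$ slightly below $1$.

For part (b), we have $\Phi_-<S_c$ for small $\xi$, while
\[
\Phi_-(\tfrac12,S)>1.898\qquad\text{for all }S\le1.894=1+3(0.298).
\]
In either case, a ready family has a ready subfamily with any prescribed number $n\le M$ of ripples. Taking nested intervals proves (a) and (b).

\subsection{Short and long dwell times}

For part (c), the limiting value of $S_c$ lies in $[1.885,1.894]$. On this interval Eq.~\eqref{eq:returnB} gives, to within $10^{-3}$,
\begin{equation}
\Phi_-(\tfrac13,S)=1.856,\quad \Phi_-(\tfrac12,S)=1.899,\quad
\Phi_+(\tfrac1{20},S)=1.604,\quad \Phi_+(\tfrac14,S)=1.421.
\label{eq:numbers}
\end{equation}
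We use Lemma~\ref{lem:select} with $n=0$ in two ways.

\emph{Short dwell.} Choose $\sigma=-1$ and $\xi\in[\frac13,\frac12]$. The solutions switch at once. By the first two values in Eq.~\eqref{eq:numbers}, the subfamily is ready in the other well.

\emph{Long dwell.} Choose $\sigma=+1$ and $\xi\in[\frac1{20},\frac14]$. The solutions return to the same well. Over this range the first term of $\Phi_+$ is below $1.65$ and the second is below $0.03$. At the next arrival, every member therefore has $Z-S_c<-0.1$, $Y=O(\beta^2)$, and $P=O(\beta^4)$.

We claim that every member then falls off the fold. By Lemma~\ref{lem:weak},
\[
\ip{\hat F_\alpha(\eta_f,\alpha)}{G(\eta,\alpha)}
=\hat q(\eta_f,\alpha)-P-(1+O(\beta))(\eta-\eta_f)\le-c\beta^2
\]
while $\eta\ge\eta_f-\beta^3$, $|P|\le\beta^3$, and $Z-S_c<-0.05$. Since $\alpha'$ is an average of recent values of $G$, we get $P'\le-c\beta^2/2$. The signal can cross $\eta_f$ downward only when $P\le O(\eps)$. Once $P\le-\sqrt\eps$, it descends at a speed of order at least $\eps^{-1/2}$. It therefore reaches $\eta_f-\beta^3$ within time $O(\beta^2)$, with $P\to0$ as $\eps\to0$. In that time $Z$ changes by $O(\beta^2)$. From there $\hat F$ is strictly negative down to its simple zero near $-2$. As in Lemma~\ref{lem:jump}, the solution jumps to that zero.

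The zero of $y$ during this jump is transversal, so its time is continuous along the family. There is an entry $\eps^{1/3}$ later. The new value of $S$ is
\[
\Phi_-(1,\Phi_+)=3\ln2-\Phi_+/8.
\]
By Eq.~\eqref{eq:numbers}, it is below $1.88$ at $\xi=\frac1{20}$ and above $1.90$ at $\xi=\frac14$. So this subfamily is also ready in the other well.

Nested intervals now realize any sequence of the two choices. It remains to compute the durations. Each dwell begins at some $|\eta|=\eta_{\rm in}\in[\sqrt3,2]$, so $|y|>\sqrt\beta$ there. A short dwell lasts
\[
3\ln(\eta_{\rm in}/\xi)\in[3.7,5.4].
\]
A long dwell lasts
\[
3\ln(\eta_{\rm in}/\xi)+3\ln\xi_+\in[7.2,12.7].
\]
The signal vanishes only during the switches, once in each. With Lemma~\ref{lem:finite}, this proves Theorem~\ref{thm:switch}. \qed

\section{Entropy and necessary ingredients}\label{sec:entropy}

\subsection{Topological entropy}

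We prove Corollary~\ref{cor} by counting separated orbits. Every solution constructed above lies in one compact forward-invariant set of the network. Use two symbols, and choose one solution for each of the $2^j$ words of length $j$, continued by a fixed tail. Each completes $j+1$ symbols by time $Cj$.

The word can be read in a way that is stable under uniformly small changes of $(y,\alpha)$. In Theorem~\ref{thm:switch}(c), $|y|\ge c$ outside the brief switches, so the dwell times can be read from $y$. In the other cases, each event contains exactly one downward crossing of the band $|p|\le c\sqrt\eps$ by $p$. There is one upward crossing before each event, and the band is visited at no other time. The sign of $y$ and the size of the next excursion of $p$ identify the kind of event.

By Eq.~\eqref{eq:contract}, closeness of the initial parameters and uniform closeness of the overlaps imply uniform closeness of $(y,\alpha)$. Hence there is $\delta>0$, independent of $j$ and $N$, with the following property. Two of our solutions whose parameters $\iota$ are within $\delta$, and whose overlaps stay within $\delta$ up to time $Cj$, have the same word. A fixed fraction of the $2^j$ solutions have parameters in one interval of length $\delta$. Their overlaps are pairwise $\delta$-separated. The entropy is therefore at least $(\ln2)/C$ per adaptation time. \qed

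\subsection{Rate dependence and heterogeneity}

Two simplifications of the model remove the chaos at $g=0$. If adaptation is driven by $\beta x_i$ instead of $\beta\phi(x_i)$, the components of $x$ and $a$ orthogonal to $m$ obey a stable linear equation. If instead all $|m_i|$ are equal and $\tau_a$ is large, Eq.~\eqref{eq:contract} synchronizes the pairs $\mathrm{sgn}(m_i)(x_i,a_i)$. In both cases every compact invariant set lies in a plane. By the Poincar\'e--Bendixson theorem, every recurrent point is then fixed or periodic, so the entropy is zero. The chaos thus needs both rate dependence and unequal loadings.

\subsection{Strong coupling}

For large $\lambda$, the Hopf instability need not lead out of the well. If $\beta\le\lambda/5$ and $|\alpha|\le\beta$, then
\[
\frac{F(\lambda/2,\alpha)}{\lambda}\ge
\E\Big[|u|\,\phi\big(\lambda(|u|/2-1/5)\big)\Big]-\frac12
\ \xrightarrow{\lambda\to\infty}\ \sqrt{2/\pi}\,(2e^{-0.08}-1)-\frac12>0.
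\]
A mean-field solution that starts with $y>\lambda/2$ and $|a|,|\alpha|\le\beta$ therefore never switches. Yet at $\beta=\lambda/5$ we have $|\phi(x^*)|\le5|u|$, which gives $\mu\ge\lambda\E[u^2(1-25u^2)_+]-1>0$. So $\beta_H<\lambda/5$ for large $\lambda$. A trapping well persists past the Hopf boundary, and the return across both wells used in Sec.~\ref{sec:switch} cannot be taken for granted at every coupling.

\section{Discussion}

One Gaussian connectivity mode and one slow adaptation current suffice for deterministic chaos in the population signal. Irregular oscillations exist next to the Hopf boundary at every coupling $\lambda>1$, and irregular Up--Down switching exists for $\lambda$ near $1$. Their amplitudes do not shrink with the number of neurons.

The proofs also identify what a closure on the overlaps omits. The adaptation overlap does not determine the adaptation profile across neurons. Near unit coupling, the first missing variable is the cubic moment $Z$, which changes the fast equation only at relative order $\beta^2$. At a fold, that small term decides between a switch and a return to the same well. A closure can therefore approximate the vector field well and still miss its chaotic solutions.

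The scope of the results is limited in three ways. The chaotic solutions are obtained by selecting initial conditions, and they may coexist with stable cycles that attract almost every trajectory. The threshold on $\tau_a$ is not explicit. The random connectivity is restricted to $g\le\tau_a^{-2}$. The theorems therefore do not account for the simulations of Ref.~\cite{ZMF} at $\tau_a=30$ and $g\approx2$, and they do not rule out the noise-driven mechanism proposed there. They establish a second source of irregularity in the same model, which survives at infinite size. Whether it produces chaotic attractors, and how it interacts with a chaotic bulk, remain open.

\appendix

\section{Counting ripples in the inner system}\label{app:inner}

We prove the statement used in Lemma~\ref{lem:select}. Recall that $R=\sqrt{2\ln(1/\rho_*)}$ and $\omega=\rho_*R$.

\begin{lemma}\label{lem:inner}
Given $n$ and $K$, let $\delta$ be small enough. Assume $0<\rho_*\le\delta$, Eq.~\eqref{eq:H}, and $|\theta-n|\le\frac13$. Consider a solution of Eq.~\eqref{eq:inner} with $Y(0)=1$ and $|s|\le\frac12$ for $t\le0$.

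Before its $(n+1)$th downward crossing of $Y=-1$, the solution leaves the strip exactly $n$ times, always upward. Each excursion lasts at most $R$ and takes $Y$ from below $1-R$ to above $R-1$. At that crossing, $|s|,|\zeta|\le\frac1{10}$. If $\theta=n\pm\frac13$, the solution next leaves the strip through $s=\pm\frac12$. All this occurs by time $(2n+2)R$. The crossings of $s=\pm\frac12$ and of the levels $Y\in[-2,2]$ are transversal.
\end{lemma}

\begin{proof}
It suffices to prove the conclusions eventually along any sequence with $\rho_*\to0$, $\rho/\rho_*\to1$, and $\theta$ convergent. Set
\[
H=s\,e^{-s-Y^2/2},\qquad\text{so that}\qquad \dot H=\zeta(1-s)e^{-s-Y^2/2}.
\]
In the strip, $Y$ decreases at a speed between $\frac12$ and $\frac32$, and
\begin{equation}
\frac{dH}{d(-Y)}=\zeta e^{-s-Y^2/2}.
\label{eq:dH}
\end{equation}
Number the passages through the strip by $j=0,1,\ldots$, and put $E_j=j(\theta-j+1)$. Passage $0$ starts at $Y=+\infty$ with $H=0$. We show by induction that, for $1\le j\le n$, passage $j$ starts with
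\[
t=(2j-1)R+o(R),\qquad Y=R+o(1),\qquad H=\sqrt{2\pi}\,\omega\,(E_j+o(1)).
\]

During passage $j$ we have $|\zeta|\le C\omega(1+|Y|)$. So the passage cannot end at $Y\ge1$, where the flow points into the strip. Equation~\eqref{eq:dH} gives $H=O(\omega)$ throughout the passage. Hence, for $|Y|\le R-1$,
\[
|s|\le C\omega e^{Y^2/2}\le CRe^{-R}\to0.
\]
The solution crosses this whole range at speed $1+o(1)$ and reaches $Y=1$ at time $2jR+o(R)$. At each fixed $Y$, therefore, $\zeta/\omega=\theta-2j+o(1)$. Dominated convergence in Eq.~\eqref{eq:dH} gives
\begin{equation}
H=\sqrt{2\pi}\,\omega\,(E_j+\theta-2j+o(1))=\sqrt{2\pi}\,\omega\,(E_{j+1}+o(1)),
\label{eq:Hend}
\end{equation}
uniformly on the part of the passage with $Y\le1-R$.

If $E_{j+1}$ is bounded away from zero, the passage must end, since otherwise $H$ would tend to zero. It ends at $s=\frac12\mathrm{sgn}(E_{j+1})$ and $Y=-R+o(1)$. For $j<n$ we have $E_{j+1}\ge\frac23$, so the exit is upward.

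For $s\ge\frac12$ we have $|\dot H|\le|\zeta|H$. As long as the excursion has lasted at most $R$ and $H$ has changed by less than a factor of two, $|Y|\le R+1$ and $\zeta=O(\omega)$. Thus $H$ in fact changes only by a factor $1+o(1)$.

Fix a large $s_1$. While $\frac12\le s\le s_1$, the value of $H$ forces $|Y|=R+o(1)$, and $\dot s=-Ys+o(1)$. So $s$ rises to $s_1$ in time $o(1)$. While $s\ge s_1$ we have $\dot Y\ge s_1-1$, so this phase lasts at most $(2R+2)/(s_1-1)$. It can end only with $\dot s\le0$, hence at $Y=R+o(1)$. Then $s$ falls to $\frac12$ in time $o(1)$. Since $s_1$ is arbitrary, the excursion lasts $o(R)$. This completes the induction.

Passage $n$ reaches $Y=-1$ with $s,\zeta=o(1)$. If $\theta=n\pm\frac13$, then $E_{n+1}=\pm(n+1)/3$, and Eq.~\eqref{eq:Hend} gives the stated exit at time $(2n+1)R+o(R)$. The edges of the strip are crossed at $|Y|=R+o(1)$, where $\dot s\ne0$. The levels $|Y|\le2$ are crossed with $s=o(1)$ or $s\ge s_1$, where $\dot Y\ne0$.
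\end{proof}

\section{Expansion near unit coupling}\label{app:weak}

We prove Lemma~\ref{lem:weak}. Expanding the fixed-point equation gives, uniformly for $0\le\beta<\lambda-1$,
\[
(y^*)^2=\lambda-1-\beta+O((\lambda-1)^2),\qquad
\mu=3\beta-2(\lambda-1)+O((\lambda-1)^2).
\]
Hence $\ell:=(\lambda-1)/\beta=\frac32+O(\beta)$, both at $\beta_H$ and at $\beta_H+\nu\beta_H^3$.

Put $\hat\alpha=Au+\beta B$ and $X=u\eta-\beta\hat\alpha$. Write
\[
\frac{\tanh(\bar yX)}{\bar y}=X-\beta\mathcal N(X),\qquad
\mathcal N(X)=\frac{X^3}{6}+O(\beta|X|^5).
\]
The function $\mathcal N$ is smooth in $X$ and in $\beta\ge0$, and all its derivatives have polynomial bounds in $X$.

The profile $\hat\alpha(t)$ is a convex combination of its initial value and past values of $X-\beta\mathcal N(X)$. For $|\eta|\le3$ and $|\hat\alpha|\le4|u|$, these past values are bounded by $4|u|$. They differ from $u\eta$ by $O(\beta(|u|+|u|^3))$. This proves that the bounds~\eqref{eq:chartB} persist.

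In the coordinates~\eqref{eq:scale} we have exactly
\begin{align*}
\hat F&=\ell\eta-\lambda A-\lambda\E[u\mathcal N(X)],\\
\dG A&=-A+(\eta+\beta\hat F)/\lambda,\\
\dG B&=-(1+\beta)B-\mathcal N(X)+u\,\E[u\mathcal N(X)].
\end{align*}
Since $\E u^4=3$ and $\E u^6=15$, these identities give (i). The polynomial bounds also allow all the expansions below to be differentiated any fixed number of times, in $\eta$ or along $G$.

Let $\hat F_0(\eta,A)$ be the value of $\hat F$ at $B=0$. Because $B$ enters $X$ as $-\beta^2B$,
\begin{equation}
\hat F=\hat F_0(\eta,A)-\tfrac12\beta^2\eta^2Z+O(\beta^3).
\label{eq:FZ}
\end{equation}
In $\hat q=\hat F+\dG\hat F$, the variable $Z$ enters at order $\beta^2$ only through $Z+\dG Z=\eta^3+O(\beta)$. Therefore
\begin{equation}
\hat q=q_1(\eta,A)+O(\beta^3),\qquad q_1=(\ell-1)\eta-\tfrac12\eta^3+O(\beta),
\label{eq:q1}
\end{equation}
where $q_1$ is smooth in $(\eta,A,\beta,\ell)$.

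Let $(\eta_0,A_0)=(1,1)+O(\beta)$ solve $\hat F_0=\partial_\eta\hat F_0=0$. Choose
\[
k=\beta\hat k,\qquad \hat k=k_0\,\frac{\eta^2-1}{2\ln\eta},
\]
where the constant $k_0=1+O(\beta)$ is fixed by $\hat k(\eta_0)=-\partial_\eta q_1(\eta_0,A_0)$. Then
\[
Y=-\hat F_\eta/\hat k=3\ln\eta+O(\beta),\qquad
\zeta=Y(1+\dG Y)+Y_\eta\hat q/\hat k.
\]
The leading terms of $\zeta$ cancel, because $\hat q=\frac12\eta(1-\eta^2)+O(\beta)$. This proves (ii).

Suppose that $P=O(\beta^2)$. At $\eta_f$, Eq.~\eqref{eq:FZ} gives $\hat F_0=O(\beta^2)$ and $\partial_\eta\hat F_0=\beta^2Z+O(\beta^3)$. At $(\eta_0,A_0)$, the derivatives $\partial_A\hat F_0$, $\partial_\eta^2\hat F_0$, and $\partial_A\partial_\eta\hat F_0$ are $-1$, $-3$, and $0$, up to $O(\beta)$. Hence
\[
A-A_0=O(\beta^2),\qquad \eta_f-\eta_0=-\tfrac13\beta^2Z+O(\beta^3).
\]
Put $Q(\beta,\ell)=q_1(\eta_0,A_0)$ and $S_c=-3Q/\beta^2$. Since $\partial_\eta q_1=-1+O(\beta)$ and $\partial_Aq_1=O(\beta)$ there, Eq.~\eqref{eq:q1} gives the formula in (iii).

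To evaluate $S_c$, first take $\beta=\beta_H$. The fixed point then has $F=p=q=0$ and $Z=1+O(\beta)$, so $S_c=1+O(\beta)$. The function $Q$ is smooth, and
\[
Q(0,\ell)=\sqrt{2\ell/3}\,(2\ell/3-1),
\]
so $\partial_\ell Q=\frac23+O(\beta)$. Raising $\beta$ by $\nu\beta_H^3$ at fixed $\lambda$ changes $\ell$ by $-\frac32\nu\beta^2+O(\beta^3)$. It therefore changes $Q$ by $-\nu\beta^2+O(\beta^3)$. This gives $S_c=1+3\nu+O(\beta)$ and completes (iii).

At an arrival, $Y=O(\beta)$ and $F=O(\eps)$, so $P=O(\beta^2)$. Using $\zeta_\eta=O(\beta)$,
\[
\zeta=(3+O(\beta))\,\hat q(\eta_f,\alpha)+O(\beta Y).
\]
Since $Y\le4|\zeta|+h$, this gives the first formula in (iv).

At a central arrival, $Y$, $\hat q$, and $\hat F$ vanish as $\eps\to0$, and $Z=S_c+O(\beta)$. Equation~\eqref{eq:FZ} and the identity $\dG\hat F=\hat q-\hat F$ then give $\dG A=O(\beta^2)$. By Eqs.~\eqref{eq:FZ} and~\eqref{eq:q1},
\[
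\dG Y=\beta^2(1-S_c)+O(\beta^3),\qquad \dG\hat q=O(\beta^3).
\]
Up to terms that vanish with $\eps$, we have $\rho_1=1+\dG Y+\hat q_\eta/\hat k$, which is $O(\beta^2)$ by the choice of $k_0$. Likewise $\rho=-\dG Y+O(\beta^3)=3\nu\beta^2+O(\beta^3)$. This proves (iv). \qed

\end{document}
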